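# On the One-Step Superlinear Convergence of the Unmodified Byrd-Schnabel Algorithm for Almost Every $C^3$ Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard theory of reduced Hessian quasi-Newton methods gives only a 2-step Q-superlinear rate. We show that the Byrd-Schnabel algorithm, in the DFP or BFGS form analyzed by Coleman and Liao, typically does better. Fix any $t$ constraints of class $C^3$ in $n$ variables, with $n-t\ge 2$. For almost every $C^3$ objective, in the sense of prevalence, and almost all initial data, every regular run approaches the solution tangentially and at a 1-step Q-superlinear rate. A run is regular if it converges to a nondegenerate minimizer with summable errors, bounded scaling factors, and bounded, uniformly positive definite matrices; the known local theory supplies such runs. The condition on the dimension is sharp. For $n-t=1$ we give constraints for which the 1-step rate fails for an open set of objectives, each with an open set of initial data.

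**Key words.** constrained optimization, reduced Hessian, superlinear convergence, tangential convergence, prevalence.

## 1 Introduction

Reduced Hessian methods solve the problem

$$\min f(x)\quad\text{subject to } c(x)=0,\qquad f:R^n\to R,\quad c:R^n\to R^t, \tag{1}$$

while storing second order information in only $m=n-t$ dimensions. Write $A(x)$ for the $n\times t$ matrix of constraint gradients, $Z(x)$ for an orthonormal basis of the null space of $A(x)^T$, and $L(x,\lambda)=f(x)-c(x)^T\lambda$. A step is the sum of a null space component $h_k$ and a component $v_k$ directed toward the constraints. The methods approximate $Z^T\nabla_x^2L\,Z$ and ignore the cross term $Z^T\nabla_x^2L\,v_k$, so the error need not decrease when $v_k$ is a sizable part of the step.

For this reason the theorems of Powell [17], Coleman and Conn [7], and Nocedal and Overton [16] on two-sided approximations give a 2-step rate. Coleman and Liao [8] obtain the same rate for the algorithm of Byrd and Schnabel [5], which does not depend on the choice of $Z(x)$. Byrd [3] and Yuan [20] show by example that even exact reduced Hessians need not give a 1-step rate. Wu, Wang and Hu [19] have a recent example of a similar kind for stabilized SQP.

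One-step rates have been obtained by approximating the cross term [1, 16], or by evaluating the constraints twice and looking at intermediate points [4, 8]. It is also well known that the difficulty disappears under *tangential convergence*, $\|v_k\|/\|h_k\|\to0$; see Boggs and Tolle [2]. To our knowledge, tangential convergence has been an assumption in this theory and has not been shown to be the typical behavior.

We prove that it is typical for the algorithm of [8], with no change to the algorithm. If $m\ge2$, then for almost every $C^3$ objective and almost all initial data, every run that is regular in the sense of section 3 converges tangentially and 1-step Q-superlinearly. If $m=1$, the 1-step rate can fail on open sets, so the phenomenon of [3, 20] cannot always be removed by perturbation. (Li, Jiang and Hong [15] prove an open-set failure of superlinear convergence for the Barzilai-Borwein method.) The positive result concerns almost every element of $C^3$. It makes no assertion about an individual objective, or about the smaller class $C^\infty$.

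The idea is that a large normal component can only follow a step on which the error is roughly squared, and a secant method rarely knows the curvature well enough to take such a step. We make this precise by perturbing $f$ at random and conditioning on the gradients already computed. Conditioning a Gaussian measure on adaptively gathered information is standard in information-based complexity [18]. Perturbing an orbit while preserving its past is used by Kaloshin and Hunt [14]. We must also show that the quasi-Newton matrices converge quickly to the true reduced Hessian; in general their limit need not be the Hessian [11].

Section 2 states the algorithm, section 3 treats $m\ge2$, and section 4 treats $m=1$.

## 2 The Byrd-Schnabel algorithm

Let $\Omega\subset R^n$ be a closed cube and let $f$ and $c$ be $C^3$ on $\Omega$. We recall the algorithm as it is given in [8]. Here $\mathcal U$ is either the DFP or the BFGS update, the same one throughout.

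**Algorithm**

0. Choose $x_0$ and a symmetric matrix $Q$. Put $B_0=Z_0^TQZ_0$ and $k=0$.

1. Put $x_{k+1}=x_k+d_k$, where $d_k=h_k+v_k$ and
$$h_k=-Z_kB_k^{-1}Z_k^T\nabla f(x_k),\qquad v_k=-A_k(A_k^TA_k)^{-1}c(x_k). \tag{2}$$

2. Choose $Z_{k+1}$ and a scalar $\beta_k$. With $T_k=Z_k^TZ_{k+1}$, put $\bar B_k=T_k^T(B_k-\beta_kI)T_k+\beta_kI$.

3. With $\lambda_{k+1}=(A_{k+1}^TA_{k+1})^{-1}A_{k+1}^T\nabla f(x_{k+1})$, put
$$s_k=Z_{k+1}^Td_k,\qquad z_k=x_{k+1}-Z_{k+1}s_k, \tag{3}$$
$$y_k=Z_{k+1}^T[\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(z_k,\lambda_{k+1})]. \tag{4}$$

4. Put $B_{k+1}=\mathcal U(\bar B_k;s_k,y_k)$, increase $k$ by one, and return to step 1. $\square$

We set $\mathcal U(B;0,0)=B$. The run stops if $d_k=0$ or if some operation is undefined. The bases and the scalars $\beta_k$ are chosen by fixed Borel rules from the quantities computed before them; an example is $\beta_k=\|B_k\|$.

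By (3), $z_k-x_k$ is the component of $d_k$ orthogonal to the range of $Z_{k+1}$. Also, $x_{k+1}$, $v_{k+1}$, $s_k$, $z_k$ and $\bar B_k$ depend on $f$ only through its gradients at the points of the list

$$S_k=(x_0,\dots,x_k,\ z_0,\dots,z_{k-1}).$$

We use the usual meaning of "almost every" in a separable Banach space [6, 12]. A Borel set is *shy* if some Borel probability measure vanishes on all of its translates. A property holds for *almost every* element if it holds outside a shy set. In finite dimensions the shy sets are the Borel sets of Lebesgue measure zero. In any dimension a shy set has empty interior.

## 3 One-step superlinear convergence of the Byrd-Schnabel algorithm

We call a run *regular* if the following statements hold:

**A1:** The run is infinite, it converges to an interior point $x_*$ of $\Omega$, and $\sum\|x_k-x_*\|<\infty$.

**A2:** $x_*$ is a local minimizer of (1), $A(x_*)$ has rank $t$, and $W:=\nabla_x^2L(x_*,\lambda_*)$ is positive definite on the null space of $A(x_*)^T$.

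**A3:** $B_k$ is positive definite for large $k$, and $\{B_k\}$, $\{B_k^{-1}\}$ and $\{\beta_k\}$ are bounded.

Theorems 3.6 and 3.7 of [8] show that if $x_*$ is an interior point satisfying A2, the $\beta_k$ obey a given bound, and $(x_0,Q)$ is close enough to $(x_*,W)$, then the run is regular or stops at $x_*$.

A change of bases changes $B_k$ only by an orthogonal similarity. In estimating a regular run we may therefore take $Z_k=Z(x_k)$ with $Z(x)$ of class $C^2$ near $x_*$. Estimates are for large $k$. Constants, written $C$, may depend on the run, and $\asymp$ means equality up to constant factors. Put $Z_*=Z(x_*)$, $H=Z_*^TWZ_*$, and

$$\delta_k=\|x_k-x_*\|,\qquad \ell_k=\log(1/\delta_k),\qquad \omega_k=\|v_k\|+\delta_k^2,$$
$$u_k=Z_*^T(x_k-x_*),\qquad g_k=Z_k^T\nabla f(x_k),\qquad \hat x_k=x_k+v_k .$$

For positive definite $G$ define

$$\mathcal E(B,G)=\begin{cases}G^{-1/2}BG^{-1/2}-I&\text{for DFP},\\ I-G^{1/2}B^{-1}G^{1/2}&\text{for BFGS}.\end{cases}$$

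Let $E_k=\mathcal E(B_k,H)$, $\tilde B_k=H^{-1/2}B_kH^{-1/2}$, $\tilde g_k=H^{-1/2}g_k$ and $\tilde s_k=H^{1/2}s_k$. Note that $E_k$ commutes with $\tilde B_k$. Let $e_k=\tilde s_k/\|\tilde s_k\|$ (zero if $s_k=0$) and $P_k=I-e_ke_k^T$. Finally, let $w_k=-\tilde s_k$ for DFP and $w_k=\tilde g_k$ for BFGS.

The first lemma collects standard estimates; compare [7, 8, 10].

**Lemma 3.1** *Along a regular run,*

$$\delta_k\asymp\|g_k\|+\|v_k\|,\qquad \delta_{k+1}=O(\delta_k),\qquad \omega_{k+1}=O(\delta_k^2), \tag{5}$$
$$\hat x_k-x_*=Z_*u_k+O(\delta_k^2),\qquad z_k=\hat x_k+O(\delta_k^2),\qquad s_k=u_{k+1}-u_k+O(\delta_k^2), \tag{6}$$
$$B_ks_k=-g_k+O(\delta_k^2),\qquad g_{k+1}=g_k+Hs_k+Z_*^TWv_k+O(\delta_k^2), \tag{7}$$
$$\tilde g_{k+1}=E_kw_k+O(\omega_k),\qquad E_{k+1}=P_kE_kP_k+O(\delta_k). \tag{8}$$

*Moreover $\delta_{k+2}=o(\delta_k)$. Hence $\sum_{j\ge k}\delta_j=O(\delta_k)$ and $k=o(\ell_k)$.*

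**Proof.** Taylor's theorem gives $v_k=-(I-Z_*Z_*^T)(x_k-x_*)+O(\delta_k^2)$, $c(x_{k+1})=O(\|d_k\|^2)$, and

$$Z(x)^T\nabla f(x)=Z_*^TW(x-x_*)+O(\|x-x_*\|^2). \tag{9}$$

With (2) and (3), these yield (5)–(7). The first part of (8) follows from (7).

The update formulas give $\mathcal E(\mathcal U(B_k;s_k,Hs_k),H)=P_kE_kP_k$. We have $\bar B_k=B_k+O(\delta_k)$ and $y_k=(H+O(\delta_k))s_k$. Since $\mathcal U$ is smooth and homogeneous of degree zero in $(s,y)$, the second part of (8) follows.

Now $\|P_kE_kP_k\|_F^2\le\|E_k\|_F^2-\|E_ke_k\|^2$, so A1 implies $E_ke_k\to0$. Thus $(B_k-H)s_k=o(\delta_k)$, and (5) and (7) give $\delta_{k+1}=o(\delta_k)+O(\delta_{k-1}^2)$. $\square$

Next we construct the measure. Assume $\Omega\subset(-\pi,\pi)^n$; for another cube, lengthen the period. With independent standard normal variables $\xi_j$, put

$$\phi(x)=\sum_{j\in\mathbb Z^n}\frac{\xi_j\,(\cos j^Tx+\sin j^Tx)}{(2+\|j\|)^{3+n/2}\log^2(2+\|j\|)} . \tag{10}$$

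If $\psi$ is given by (10) with a square summable sequence in place of $(\xi_j)$, let $|\psi|$ be the Euclidean norm of that sequence.

Fix a smooth function $\chi$ that equals one for $\|x\|\le\frac12$ and zero for $\|x\|\ge1$. A *bump of radius $r$* at $x_*$ is a function $r^3(\chi\Phi)((x-x_*)/r)$, where $r$ is small and $\Phi$ is a quadratic polynomial whose coefficients are bounded by a constant depending only on $n$.

**Lemma 3.2** *The series (10) converges in $C^3(\Omega)$, in dyadic blocks, with probability one. A bump of radius $r$ satisfies $|\psi|\le C\log^2(1/r)$.*

**Proof.** The first claim follows by a standard argument [13]. Consider the block $2^i\le2+\|j\|<2^{i+1}$. Each of its derivatives of order at most three has variance $O(i^{-4})$ at every point. By Bernstein's inequality, the supremum of such a derivative is at most twice its maximum on a grid of $O(2^{in})$ points. The expected supremum is therefore $O(i^{1/2}i^{-2})$, which is summable.

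The Fourier coefficients of a bump are $O(r^{n+3}(1+r\|j\|)^{-n-4})$. Hence

$$|\psi|^2\le C\sum_j\frac{r^{2n+6}(2+\|j\|)^{n+6}\log^4(2+\|j\|)}{(1+r\|j\|)^{2n+8}}\le C\log^4(1/r).\qquad\square$$

A *probe* at iteration $k$ is a device of the analysis and plays no part in the algorithm. From the gradients on $S_k$ it selects finitely many *extra observations*, which are linear combinations of second derivatives of $f$ at points. From all of this information it then selects a point $p$ and a matrix $R$ with at most $n$ rows. We use the following probes, omitting any that is undefined.

**P1:** There are no extra observations, $p$ is one of $x_{k+1}$, $z_k$, $\hat x_{k+1}$, and $R=Z(p)^T$.

**P2:** We observe $\nabla^2f(x_{k-3})$ and take $p=\hat x_{k+1}$. The matrix $R$ is the orthogonal projector onto the vectors in the null space of $A(p)^T$ that are orthogonal to $\nabla_x^2L(x_{k-3},\lambda_{k-3})v_{k+1}$.

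**P3:** Let $1\le q\le m$, and let $x'$ be either $x_k$ or the other member of $S_k$ nearest to $x_k$ (the first, in case of a tie). We observe $Z_{k+1}^T\nabla^2f(x')Z_{k+1}$, and so know $G=Z_{k+1}^T\nabla_x^2L(x',\lambda_k)Z_{k+1}$. We take $p=x_{k+1}$ and $R=\Pi G^{-1/2}Z_{k+1}^T$. Here $\Pi$ is the spectral projector of $\mathcal E(\mathcal U(\bar B_k;s_k,Gs_k),G)$ for its $q$ eigenvalues of largest modulus.

Call $\psi$ *invisible* to a probe if $\nabla\psi=0$ on $S_k$ and the extra observations vanish on $\psi$. Put

$$V=\sup\{\|R\nabla\psi(p)\|:\ \psi\text{ invisible},\ |\psi|\le1\}.$$

We call a run *typical* if both of the following hold:

- Every probe with $V>0$ has $R\nabla f(p)\ne0$.
- For all large $k$, every probe at iteration $k$ has $\|R\nabla f(p)\|\ge k^{-2}V$.

This is a Borel condition on $(f,x_0,Q)$.

**Lemma 3.3** *For every $f_0\in C^3(\Omega)$ and every $(x_0,Q)$, the run for $f=f_0+\phi$ is typical with probability one.*

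**Proof.** Fix a probe. Each scalar observation of $f$ is a known number plus $\sum a_j\xi_j$, where the square summable sequence $a$ is determined by the earlier observations. Orthonormalize these sequences in order, discarding dependent ones. By the rotation invariance of the Gaussian law, each new coordinate of $\xi$ is standard normal and independent of the earlier ones.

Consequently, given all the observations, a further sum $\sum b_j\xi_j$ is normal, with standard deviation equal to the distance of $b$ from the span of the sequences $a$. For a component of $R\nabla f(p)$, this distance is the supremum of the same component of $R\nabla\psi(p)$ over invisible $\psi$ with $|\psi|\le1$. Some component thus has standard deviation at least $V/\sqrt n$. Bounding its density gives

$$\Pr\{V>0,\ \|R\nabla f(p)\|\le\varepsilon V\}\le\sqrt n\,\varepsilon .$$

The number of probes per iteration is bounded. Take $\varepsilon=0$ for the first condition. For the second, take $\varepsilon=k^{-2}$ and apply the Borel-Cantelli lemma. $\square$

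From here until Theorem 3.8 we fix a run that is regular and typical, and the argument is deterministic. By Lemmas 3.1 and 3.2, for large $k$ every probe and every invisible bump of radius $r$ satisfy

$$\|R\nabla f(p)\|\ge\frac{\|R\nabla\psi(p)\|}{C\ell_k^2\log^2(1/r)} . \tag{11}$$

The bump serves only to bound $V$ from below, so we may use $x_*$ in choosing it.

**Lemma 3.4** *Let $r'\le r''$ be the two smallest distances from $x_*$ to members of $S_k$, counting repetitions. Then $r'>0$, and for large $k$:*

*(i) If $\|p-x_*\|\le r'/4$ and $\|b\|=1$, there is a bump of radius $r'$ or $r''$ with $\nabla\psi=0$ on $S_k$ and $\nabla\psi(p)=\alpha b$, where $\alpha\ge r'r''/4$.*

*(ii) For $p=x_{k+1}$, $z_k$ and $\hat x_{k+1}$ we have $\|p-x_*\|\ge r'r''/(C\log^4(1/r'))$.*

**Proof.** No $x_j$ equals $x_*$, since the run is infinite. If $j$ were the first index with $z_j=x_*$, a bump of small radius would show that probe P1 at $z_j$ has $V>0$. But $Z_*^T\nabla f(x_*)=0$, which a typical run excludes. Hence $r'>0$.

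For (i), suppose first that $r''\le4r'$. Take $\psi(x)=r'^2\chi((x-x_*)/r')\,b^T(x-x_*)$. Otherwise let $p'$ be the member of $S_k$ nearest to $x_*$, and take

$$\psi(x)=\tfrac12r''\chi((x-x_*)/r'')\,(x-p')^TM(x-p').$$

Here $M$ is a symmetric orthogonal matrix with $M(p-p')=\|p-p'\|b$, and $\|p-p'\|\ge3r'/4$.

Part (ii) is clear if $\|p-x_*\|>r'/4$. Otherwise it follows from (i), (9), and (11) for P1. $\square$

The auxiliary point $z_k$ can be much closer to $x_*$ than $x_k$ is. The next lemma limits this effect. Put

$$\rho_k=\|z_k-x_*\|,\qquad \zeta_k=\min_{j<k}\min\{\delta_j,\rho_j\}.$$

Thus $\zeta_k$ is the distance from $x_*$ to the list $S_k$ with $x_k$ removed. Call $k$ *oblique* if $\rho_k<\delta_k/2$. For large oblique $k$, (6) gives $\|v_k\|\ge\delta_k/3$, and so $\delta_k=O(\delta_{k-1}^2)$ by (5).

**Lemma 3.5** *We have $\rho_k=\delta_k^{1+o(1)}$, $\rho_k\asymp\|u_k\|$, $\zeta_k=\delta_{k-1}^{1+o(1)}$ and $r'r''\ge\delta_k\zeta_k/C$. Moreover*

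$$\min\{\delta_{k+1},\rho_{k+1}\}\ge\frac{\delta_k\zeta_k}{C\ell_k^4},\qquad \ell_{k+1}\le3\ell_k . \tag{12}$$

**Proof.** Since $\rho_k=O(\delta_k)$, the first claim needs proof only if there are infinitely many oblique indices. List the large ones as $k_1<k_2<\cdots$, and define $\mu_i\ge1$ by $\rho_{k_i}=\delta_{k_i}^{\mu_i}$.

For $k=k_i$, write the distances from $x_*$ to the members of $S_k$ as powers of $\delta_k$. The exponents are as follows.

- For $x_k$ the exponent is $1$.
- For $z_{k_{i-1}}$ it is at most $(\frac12+o(1))\mu_{i-1}$.
- For $z_{k_j}$ with $j\le i-2$ it is at most $(\frac14+o(1))\mu_j$, and it tends to zero for fixed $j$.
- For every other member it is at most $\frac12+o(1)$.

Lemma 3.4(ii) for $z_k$ now gives

$$\mu_i\le(1+o(1))\max\{1+\mu'/2,\ 3\mu'/4\},\qquad \mu'=\max_{j<i}\mu_j .$$

So the $\mu_i$ are bounded. By the same estimates, $\mu=\limsup\mu_i$ satisfies $\mu\le\max\{1+\mu/2,3\mu/4\}$. Hence $\mu\le2$.

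Apply Lemma 3.4(ii) to $\hat x_k$ at iteration $k-1$, where $x_k$ is not in the list. It gives $\|\hat x_k-x_*\|\ge\delta_k^{(\mu+1)/2+o(1)}$. This is much larger than $\delta_k^2$, so by (6) the same bound holds for $\rho_k$. Thus $\mu\le(\mu+1)/2$, and $\mu=1$.

This proves the first claim. The second follows from it and (6), and the third from it and $\delta_{k-1}=O(\delta_j)$ for $j<k$.

All members of $S_k$, except possibly the last $z_j$ with $j$ oblique, are now known to lie at distance at least $\delta_k/C$ from $x_*$. Hence $r''\ge\delta_k/C$. If $x_k$ is one of the two nearest members, then $r'r''\ge\delta_k\zeta_k$. If it is not, then $r'\ge\zeta_k$. This proves the fourth claim.

Finally, (12) follows from Lemma 3.4(ii), since $\log(1/r')=O(\ell_k)$ and $\rho_{k+1}\asymp\|\hat x_{k+1}-x_*\|$. $\square$

From now on powers of $\ell_k$ will not matter. We write $a\lesssim b$ if $a\le\ell_k^Nb$ for some fixed $N$ and all large $k$ under consideration, and $a\approx b$ if $a\lesssim b\lesssim a$. A quantity is *negligible* if it is $O(\ell_k^{-N})$ for every $N$. The letter $\eta$ denotes a negligible quantity, not always the same one. Since $\ell_{k+1}\asymp\ell_k$, bounded shifts of the index do not affect these notions.

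Let $\sigma_1\ge\dots\ge\sigma_m$ denote singular values, and put $\sigma_{m+1}=0$. We need the following form of the Davis-Kahan theorem [9]. Let $\Pi$ and $\Pi'$ be the spectral projectors of symmetric matrices $E$ and $E'$ for their $q$ eigenvalues of largest modulus. Then

$$(\sigma_q(E')-\sigma_{q+1}(E))\,\|\Pi-\Pi'\|\le\|\Pi'(E-E')\|. \tag{13}$$

Indeed, $Y=\Pi'(I-\Pi)$ has norm $\|\Pi-\Pi'\|$ and satisfies $YE-E'Y=\Pi'(E-E')(I-\Pi)$.

**Theorem 3.6** *Along a regular and typical run, $\|B_k-H\|$ is negligible.*

**Proof.** Suppose not, and let $q$ be the largest index for which $\sigma_q(E_k)$ is not negligible. For some $N$ there are arbitrarily large $K$ with $\sigma_q(E_K)\ge\ell^{-N}$, where $\ell=\ell_K$.

Let $k_0$ be the first index with $\ell_{k_0}\ge10^{-4}\ell$. We work in the window $k_0\le k\le K$, where $\ell_k\asymp\ell$, and all estimates are uniform there. By (8), singular values increase by at most $O(\delta_k)$ from iteration $k$ onward. Hence, in the window,

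$$\sigma_q(E_k)\ge\tfrac12\ell^{-N},\qquad\sigma_{q+1}(E_k)\le\eta .$$

Let $\Pi_k$ be the projector for the $q$ leading eigenvalues of $E_k$, and put $\gamma_k=\|\Pi_k\tilde g_k\|$. By (5), (7) and (8),

$$\delta_{k+1}\le C(\gamma_k+\omega_k)+\eta\delta_k. \tag{14}$$

We show that $\gamma_k$ must be very small early in the window, and then that (11) forbids this.

*Step 1: a backward estimate.* We claim that, for a fixed $N'$,

$$\gamma_k\le\ell^{N'}(\gamma_{k+1}+\omega_k),\qquad k_0\le k<K. \tag{15}$$

We may assume $\|\tilde g_k\|\ge\ell\delta_k^2$. Then (7) and A3 give $|e_k^Tw_k|\ge\|\tilde g_k\|/C$.

Let $\Pi'$ be the leading projector of $E'=P_kE_kP_k$, and put $\gamma'=\gamma_{k+1}+\omega_k$. By (8) and (13), $\|\Pi'-\Pi_{k+1}\|\lesssim\delta_k$, so $\|\Pi'\tilde g_{k+1}\|\lesssim\gamma'$. Since $E'e_k=0$, we have $\Pi'\tilde s_k=0$. It follows from (7) and (8) that $\Pi'\tilde g_k$, $\Pi'w_k$ and $\Pi'E_kw_k$ all have norm $\lesssim\gamma'$.

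Because $\Pi'P_k=\Pi'$,

$$\Pi'E_k-E'\Pi'=\Pi'(E_k-E')=(\Pi'E_ke_k)e_k^T .$$

Applying this identity to $w_k$ gives $\|\Pi'E_ke_k\|\,\|\tilde g_k\|\lesssim\gamma'$. By (13), $\|\Pi_k-\Pi'\|\,\|\tilde g_k\|\lesssim\gamma'$. Together with the bound on $\Pi'\tilde g_k$, this proves (15).

*Step 2: the window is short.* Write $\Pi_k=UU^T$ with $U^TU=I_q$, and put $\theta_k=\|\Pi_ke_k\|$. By (8),

$$E_{k+1}=(P_kU)(U^TE_kU)(P_kU)^T+O(\eta). \tag{16}$$

Let $\Delta_k=\sigma_1(E_k)\cdots\sigma_q(E_k)$. Since $\det(U^TP_kU)=1-\theta_k^2$, we have $\Delta_{k+1}=(1-\theta_k^2)\Delta_k+O(\eta)$. As $\Delta_k\approx1$ and $K=O(\ell)$, it follows that $\sum_{k_0\le k<K}\theta_k^2=O(\log\ell)$.

Fix a small $\theta>0$. All but $O(\log\ell)$ indices in the window have $\theta_k,\theta_{k+1}\le\theta$. For such an index we have three bounds:

- $\|(I-\Pi_k)\tilde g_{k+1}\|\le\eta\delta_{k-1}$, by (5) and (8).
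- $\|\Pi_k-\Pi_{k+1}\|\le C\theta$. Indeed, by (13) and (16), $\Pi_{k+1}$ is within $\eta$ of the projector onto the range of $P_kU$.
- $\|\Pi_{k+1}\tilde g_{k+1}\|\le C\theta\|\tilde g_{k+1}\|+C\delta_{k+1}^2$, by (7), since $\tilde B_{k+1}$ commutes with $\Pi_{k+1}$.

If $\theta$ is small enough, these imply $\|\tilde g_{k+1}\|\le\eta\delta_{k-1}$, and hence

$$\delta_{k+1}\le\eta\delta_{k-1}. \tag{17}$$

The numbers $\ell_{k+1}-\ell_{k-1}$ are positive and their sum over the window is $O(\ell)$. By (17), all but $O(\log\ell)$ of them exceed any fixed multiple of $\log\ell$. Therefore $K-k_0=o(\ell/\log\ell)$.

*Step 3: $\gamma_k$ is small.* Iterating (15) and using (5),

$$\gamma_k\le C\sum_{j=k}^{K-1}\ell^{N'(j-k+1)}\delta_{j-1}^2+C\ell^{N'(K-k)}\delta_K. \tag{18}$$

By Step 2, all powers of $\ell$ here are $e^{o(\ell)}$. If $\ell_k\le\ell/2$, we get $\gamma_k\le e^{o(\ell)}\delta_{k-1}^2$. By (14), the estimate (17) then holds for *every* such $k$ in the window.

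Now let $\ell_k\le\ell/10$, and split (18) at the first $j$ with $\ell_j>\ell/2$. By (17), the earlier terms have sum $\lesssim\delta_{k-1}^2$. By (12), the remaining terms total at most $e^{-\ell/3+o(\ell)}$, which is smaller. Thus

$$\gamma_k\lesssim\delta_{k-1}^2\qquad\text{if }k\ge k_0\text{ and }\ell_k\le\ell/10. \tag{19}$$

*Step 4: choice of an index.* We find $k\ge k_0$ with

$$\ell_{k+1}\le\ell/10,\qquad\delta_k\le\eta\zeta_k. \tag{20}$$

Let $i$ be the first index with $\ell_i\ge\ell/1000$. Then $\ell_{i+3}\le81\ell/1000$ by (12). By (17), some $k'\in\{i+1,i+2\}$ has $\delta_{k'}\le\eta\delta_{k'-1}$.

Suppose the minimum defining $\zeta_{k'}$ is attained at $\rho_j$ with $j$ oblique. Lemma 3.5 gives $\ell_j\ge(1-o(1))\ell_{k'-1}$ and $\zeta_j\ge\delta_j^{1/2+o(1)}$, so we take $k=j$. Otherwise $\zeta_{k'}\ge\delta_{k'-1}/C$, and we take $k=k'$.

*Step 5: the contradiction.* Apply P3 at this $k$. For either choice of $x'$ we have $\delta_k\le\|x'-x_*\|\le2\zeta_k$. The matrices $G$ and $\mathcal E(\mathcal U(\bar B_k;s_k,Gs_k),G)$ differ from $H$ and $E_{k+1}$ by $O(\|x'-x_*\|)$. So the probes are defined, and (13) and (19) give

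$$\|R\nabla f(x_{k+1})\|\lesssim\delta_k^2+\|x'-x_*\|\,\delta_{k+1}. \tag{21}$$

Choose a unit vector $b$ in the range of $Z_{k+1}$ with $\|Rb\|\ge1/C$. For symmetric $M$ with $\|M\|\le1$, consider the bump

$$\psi(x)=\tfrac12\zeta_k\,\chi((x-x_*)/\zeta_k)\,(x-x_k)^TM(x-x_k). \tag{22}$$

Its gradient vanishes at $x_k$, and all its derivatives vanish at the other members of $S_k$. By (20), $\nabla\psi(x_{k+1})=\zeta_kMd_k$.

First let $x'=x_k$. If $z_k\ne x_k$, let $a$ be the unit vector along $z_k-x_k$ and take $M=ab^T+ba^T$. Then $Z_{k+1}^TMZ_{k+1}=0$, so $\psi$ is invisible, and $RMd_k=\|z_k-x_k\|Rb$. By (11) and (21), $\zeta_k\|z_k-x_k\|\lesssim\delta_k^2$. This is trivially true if $z_k=x_k$.

It follows from (6) and (20) that $\omega_k\le\eta\delta_k$. Then (15) and (19) give $\gamma_k\le\eta\delta_k$, and (14) gives $\delta_{k+1}\le\eta\delta_k$. In particular $\|d_k\|\asymp\delta_k$.

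Next take the other choice of $x'$. Every bump (22) is now invisible. Choose $M$ with $Md_k=\|d_k\|b$. Then (11), (20) and (21) give

$$\zeta_k\delta_k\lesssim\delta_k^2+\zeta_k\delta_{k+1}\le\eta\,\zeta_k\delta_k,$$

which is impossible for large $K$. $\square$

By Theorem 3.6 and Lemma 3.1,

$$\delta_{k+1}\le\eta\delta_k+C\delta_{k-1}^2,\qquad\delta_k\le\rho_k+C\delta_{k-1}^2. \tag{23}$$

It remains to exclude the alternation of quadratic and stalled steps seen in [3, 20]. This is the only place where we need $m\ge2$.

**Lemma 3.7** *If $m\ge2$, then $\tau_k:=\delta_{k-1}^2/\rho_k$ is negligible along a regular and typical run.*

**Proof.** Put $\bar\tau_k=1+\max_{j<k}\tau_j$. It suffices to show that $\tau_k/\bar\tau_k$ is negligible, since this also makes $\bar\tau_k$ bounded. Suppose instead that $\tau_k\gtrsim\bar\tau_k$ on an infinite set $\mathcal K$.

Let $k\in\mathcal K$, and let $j$ minimize $\rho_j$ over $j\le k-2$. Then $\rho_j\asymp\zeta_{k-1}$, and $\ell_j\asymp\ell_k$ by Lemma 3.5. By (12) and (23),

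$$\bar\tau_k\lesssim\tau_k\lesssim\frac{\delta_{k-1}}{\zeta_{k-1}}\lesssim\frac{\delta_{j+1}}{\rho_j}\lesssim\eta+\tau_j\lesssim\bar\tau_k .$$

All members of this chain are therefore equivalent. Since $\bar\tau_k\ge1$, we obtain

$$\tau_j\approx\bar\tau_k,\qquad\delta_{k-1}\approx\delta_{j+1}\approx\delta_{j-1}^2.$$

As $\tau_j\gtrsim1$, (23) gives $\delta_j\lesssim\delta_{j-1}^2$, and so $\delta_j\approx\delta_{j+1}$. Using (23) again, $\delta_{j+2}\le\eta\delta_{j+1}$, and the same bound holds for all later errors. Hence $k-1=j+1$.

We have shown that, for $k\in\mathcal K$,

$$\tau_{k-2}\gtrsim\bar\tau_{k-2},\qquad\delta_{k-1}\approx\delta_{k-2},\qquad\delta_k\lesssim\delta_{k-1}^2,\qquad\rho_k\approx\delta_{k-1}\zeta_{k-1}.$$

By the first relation, the same conclusions hold on $\mathcal K-2$. For the rest of the proof let $k\in\mathcal K-2$. Then

$$\delta_{k+1}\approx\delta_k\lesssim\delta_{k-1}^2,\qquad\delta_{k+2}\lesssim\delta_k^2,\qquad\|u_k\|\approx\delta_{k-1}\zeta_{k-1}. \tag{24}$$

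We first show that $u_k$ and $u_{k+1}$ are not nearly parallel. Put

$$b=Z(\hat x_k)^T\nabla_x^2L(x_{k-4},\lambda_{k-4})v_k=Z_*^TWv_k+O(\eta\delta_k),$$

and apply P2 at iteration $k-1$. Here $\|R\nabla f(\hat x_k)\|$ is the distance of $Z(\hat x_k)^T\nabla f(\hat x_k)=Hu_k+O(\delta_k^2)$ from the span of $b$. Since $m\ge2$, the projector $R$ is not zero.

By (24) and Lemma 3.5, Lemma 3.4(i) applies with $p=\hat x_k$ and a unit vector in the range of $R$. The resulting bump has radius $O(\delta_{k-2})=o(\delta_{k-4})$, so it is invisible. Since $\|u_k\|=\delta_k^{1+o(1)}$, (11) and (24) give

$$\operatorname{dist}(Hu_k,\operatorname{span}b)\gtrsim\delta_{k-1}\zeta_{k-1}\approx\|u_k\|.$$

On the other hand, $x_{k+1}-x_*=Z_*u_{k+1}+O(\delta_k^2)$ by (5) and (6). So (7), (9), Theorem 3.6 and (24) give

$$Hu_{k+1}=b+O(\eta\delta_k),\qquad\|u_{k+1}\|\approx\delta_k .$$

The sine of the angle between $u_k$ and $u_{k+1}$ is therefore $\gtrsim1$. These two vectors span a parallelogram of area $\delta_k^{2+o(1)}$.

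We now show that the next step cannot be quadratic. By (6) and (24), the vectors $s_k$ and $Z_{k+1}^Td_{k+1}$ equal $u_{k+1}-u_k$ and $-u_{k+1}$ up to errors $\lesssim\delta_k^2$. They too span an area $\delta_k^{2+o(1)}$. Since $\|s_k\|=O(\delta_k)$, there is a unit vector $\nu$ in the range of $Z_{k+1}$ with

$$\nu^TZ_{k+1}s_k=0,\qquad|\nu^Td_{k+1}|\ge\delta_k^{1+o(1)}.$$

This vector is orthogonal to both $z_k-x_k$ and $x_{k+1}-x_k$. Hence the gradient of the bump (22) with $M=\nu\nu^T$ vanishes on all of $S_{k+1}$. Its radius satisfies $\zeta_k\ge\delta_k^{1/2+o(1)}$, so $\nabla\psi(x_{k+2})=\zeta_k(\nu^Td_{k+1})\nu$.

Apply (9), and (11) for P1 at iteration $k+1$ with $p=x_{k+2}$. We obtain

$$\delta_{k+2}\gtrsim\zeta_k|\nu^Td_{k+1}|\ge\delta_k^{3/2+o(1)}.$$

This contradicts (24). $\square$

**Theorem 3.8** *Let $n-t\ge2$ and let $c$ be any $C^3$ constraint function on $\Omega$. For almost every $f\in C^3(\Omega)$, and Lebesgue almost every $(x_0,Q)$, the following holds. If the run of the Byrd-Schnabel algorithm is regular, then for every $N$*

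$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}+\frac{\|v_k\|}{\|h_k\|}+\|B_k-Z_k^TWZ_k\|=O(k^{-N}). \tag{25}$$

*In particular, the convergence is tangential and 1-step Q-superlinear. Lebesgue measure may be replaced by any fixed $\sigma$-finite Borel measure on the initial data, including a point mass.*

**Proof.** Consider a regular and typical run. Lemma 3.7 gives $\delta_{k-1}^2\le\eta\delta_k$. By (5) and (23), $\|v_k\|$ and $\delta_{k+1}$ are at most $\eta\delta_k$, and $\|h_k\|\asymp\delta_k$. With Theorem 3.6 and $k=o(\ell_k)$, this proves (25).

Let $\mathcal S$ be the Borel set of objectives for which the initial data giving runs that are not typical have positive measure. By Lemma 3.3 and Fubini's theorem, $\Pr\{f_0+\phi\in\mathcal S\}=0$ for every $f_0\in C^3(\Omega)$. Hence $\mathcal S$ is shy. $\square$

## 4 The case of a one-dimensional null space

In this section we show that the restriction $n-t\ge2$ cannot be removed. Let $\Omega=[-1,1]^n$, and suppose that the rule for $\beta_k$ is bounded when $B_k$ is bounded.

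**Theorem 4.1** *For each $t\ge1$ and $n=t+1$ there are polynomial constraints and a nonempty open set of objectives in $C^3(\Omega)$ with the following property. For each of these objectives, a nonempty open set of initial data, containing points arbitrarily near $(x_*,W)$, gives regular runs with*

$$\|x_{k+1}-x_*\|\ge\tfrac45\|x_k-x_*\|\qquad\text{for every even }k.$$

**Proof.** First let $t=1$ and $x=(u,w)$. Put

$$\Gamma(x)=u^2-5uw+w^2,\qquad c_0(x)=w+\Gamma(x),\qquad f_0(x)=\tfrac12u^2+u\,c_0(x).$$

The origin satisfies A2 with $H=1$. Let $\|f-f_0\|_{C^3}<\varepsilon$, with $\varepsilon$ small. The constants in this proof do not depend on $\varepsilon$ or $f$.

The problem $(f,c_0)$ has a solution satisfying A2 within $O(\varepsilon)$ of the origin. Rigid motions and scaling of the constraint do not affect the algorithm. We may therefore assume that $x_*=0$, that $\nabla c(0)=(0,1)^T$, and that $(f,c)$ is within $O(\varepsilon)$ of $(f_0,c_0)$ in $C^3$ near the origin. Take $Z(0)=(1,0)^T$. Then $H=1+O(\varepsilon)$.

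We claim that, for points within distance $\varepsilon$ of the origin and $s_k\ne0$,

$$Z(x)^T\nabla f(x)=Hu+(1+O(\varepsilon))c(x)+O(\varepsilon\|x\|^2), \tag{26}$$
$$c(x_{k+1})=\Gamma(d_k)+O(\varepsilon\|d_k\|^2), \tag{27}$$
$$B_{k+1}=H-3s_k+O(\varepsilon)(\|x_{k+1}\|+|s_k|). \tag{28}$$

For $(f_0,c_0)$, the left side of (26) is $u+c_0+O(\|x\|^3)$. The perturbation changes it by $O(\varepsilon)$ in $C^2$, and matching linear terms at the origin gives (26). Relation (27) is Taylor's theorem.

In one dimension both updates give $B_{k+1}=y_k/s_k$. This is the value at $(x,s)=(x_{k+1},s_k)$ of

$$\int_0^1Z(x)^T\,\nabla_x^2L\big(x-\theta sZ(x),\lambda(x)\big)\,Z(x)\,d\theta ,$$

where $\lambda(x)$ is the least squares multiplier. For $(f_0,c_0)$ we have $\lambda(x)=u+O(\|x\|^2)$ and, with $a=(1,0)^T$,

$$\nabla_x^2L=aa^T+a\nabla c_0^T+\nabla c_0\,a^T+(u-\lambda)\nabla^2c_0 .$$

The integrand is therefore $1-4\theta s-2\theta s+O(\|x\|^2+s^2)$, and the integral is $1-3s+O(\|x\|^2+s^2)$. The perturbation changes the integral by $O(\varepsilon)$ in $C^1$, and its value at $(0,0)$ becomes $H$. This proves (28).

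Suppose now that $x_k=(u,w)$ and

$$|u|<|w|/2,\qquad|w|<\varepsilon^2,\qquad|B_k-H|<\varepsilon. \tag{29}$$

By (2) and (26), up to errors $O(\varepsilon|w|)$,

$$d_k=-(u+w,\,w),\qquad s_k=-(u+w),\qquad x_{k+1}=(-w,0).$$

In particular $s_k\neq0$, and $\|x_{k+1}\|/\|x_k\|\ge2/\sqrt5-O(\varepsilon)>4/5$. By (27) and (28),

$$c(x_{k+1})=u^2-3w(u+w)+O(\varepsilon w^2),\qquad B_{k+1}=H+3(u+w)+O(\varepsilon|w|).$$

Let $u'$ be the first coordinate of $x_{k+1}$. By (2) and (26), the first coordinate of $x_{k+2}$ is

$$\frac{(B_{k+1}-H)u'-c(x_{k+1})}{B_{k+1}}+O(\varepsilon w^2)=-u^2+O(\varepsilon w^2).$$

Also $d_{k+1}=(w,0)+O(\varepsilon|w|)$, so $c(x_{k+2})=w^2+O(\varepsilon w^2)$. Hence

$$x_{k+2}=(-u^2,w^2)+O(\varepsilon w^2),\qquad B_{k+2}=H+O(\varepsilon^2).$$

For small $\varepsilon$, the open condition (29) thus holds again at $k+2$. If it holds at $k=0$, it holds at every even $k$, and the run is regular.

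For $t>1$, add variables and constrain them to be zero, keeping the same $f_0$. A run that starts in the $(u,w)$ plane stays there and is the run just described for the restriction of $f$. A run that starts sufficiently near such initial data enters the plane at the first step. By continuity its first ratio exceeds $4/5$, and it satisfies (29) at $k=2$. $\square$

## 5 Concluding remarks

A nonempty open set is not shy. Theorems 3.8 and 4.1 therefore show that, for $1\le t<n$, the almost everywhere 1-step rate for regular runs holds for all $C^3$ constraints if and only if $n-t\ge2$.

An exceptional set is needed in every dimension. To see this, add unconstrained variables $x''$ to the example of section 4, add $\frac12\|x''\|^2$ to $f_0$, and start with $x''=0$ and a block diagonal $B_0$. The run of Theorem 4.1 is then reproduced.

Theorem 3.8 also holds for the variant in [5, 8] that takes $d_k=h_k-A_k(A_k^TA_k)^{-1}c(x_k+h_k)$. This changes $d_k$ by $O(\delta_k^2)$ and uses no further information about $f$. With $v_k$ still defined by (2), Lemma 3.1 and all later arguments are unchanged. Under the hypotheses of Theorem 3.8, the primary iterates of that variant thus share the 1-step rate that [8] establishes for the midpoints.

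Along a regular and typical run with $m\ge2$ there are only finitely many oblique indices, so (12) gives $\delta_{k+1}\ge\delta_k\delta_{k-1}/(C\ell_k^4)$. The R-order of such a run is therefore at most $(1+\sqrt5)/2$, the order of the secant method.

Finally, our proof uses perturbations of size nearly $r^3$ on balls of radius $r$, and so it does not extend directly to smoother classes of objectives. We do not know whether Theorem 3.8 holds for almost every $C^\infty$ objective. Nor have we treated the choices of $y_k$ that use only one gradient per iteration.

## References

[1] L. T. Biegler, J. Nocedal, and C. Schmid. A reduced Hessian method for large-scale constrained optimization. *SIAM Journal on Optimization*, 5:314–347, 1995.

[2] P. T. Boggs and J. W. Tolle. Sequential quadratic programming. *Acta Numerica*, 4:1–51, 1995.

[3] R. H. Byrd. An example of irregular convergence in some constrained optimization methods that use the projected Hessian. *Mathematical Programming*, 32:232–237, 1985.

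[4] R. H. Byrd. On the convergence of constrained optimization methods with accurate Hessian information on a subspace. *SIAM Journal on Numerical Analysis*, 27:141–153, 1990.

[5] R. H. Byrd and R. B. Schnabel. Continuity of the null space basis and constrained optimization. *Mathematical Programming*, 35:32–41, 1986.

[6] J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel Journal of Mathematics*, 13:255–260, 1972.

[7] T. F. Coleman and A. R. Conn. On the local convergence of a quasi-Newton method for the nonlinear programming problem. *SIAM Journal on Numerical Analysis*, 21:755–769, 1984.

[8] T. F. Coleman and A.-P. Liao. On the local convergence of the Byrd-Schnabel algorithm for constrained optimization. Technical Report TR 92-1268, Department of Computer Science, Cornell University, 1992.

[9] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

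[10] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28:549–560, 1974.

[11] R.-P. Ge and M. J. D. Powell. The convergence of variable metric matrices in unconstrained optimization. *Mathematical Programming*, 27:123–143, 1983.

[12] B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27:217–238, 1992.

[13] J.-P. Kahane. *Some Random Series of Functions.* Second edition, Cambridge University Press, 1985.

[14] V. Yu. Kaloshin and B. R. Hunt. Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. *Annals of Mathematics*, 165:89–170, 2007.

[15] D. Li, X. Jiang, and M. Hong. Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.

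[16] J. Nocedal and M. Overton. Projected Hessian updating algorithms for nonlinearly constrained optimization. *SIAM Journal on Numerical Analysis*, 22:821–850, 1985.

[17] M. J. D. Powell. The convergence of variable metric methods for nonlinearly constrained optimization calculations. In O. L. Mangasarian, R. R. Meyer, and S. M. Robinson, editors, *Nonlinear Programming 3*, pages 27–63. Academic Press, 1978.

[18] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity.* Academic Press, 1988.

[19] Y. Wu, Y. Wang, and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.

[20] Y. Yuan. An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations. *Mathematical Programming*, 32:224–231, 1985.
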